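\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Ric}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{Distributed Control and Stabilization of Identical Discrete-time Subsystems With a Constrained Average: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two theorems of Qi, Zhang and Ju on identical linear discrete-time subsystems whose nonzero weighted average must obey a prescribed feedback law. The subsystems share a quadratic cost with $Q\ge0$ and $R>0$, and observability is assumed on the infinite horizon. Each subsystem pays a quadratic price for departing from its own optimal feedback, and the constraint fixes the weighted sum of these departures in advance. The optimal controller therefore comes from the equality case of the Cauchy--Schwarz inequality. The same calculation yields the optimal cost on both horizons and the necessary and sufficient conditions for stabilization under the constraint. It needs neither the maximum principle nor a decoupling change of coordinates.
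\end{abstract}

\section{Introduction}

In a wind farm, each turbine has its own performance objective, while the total output must meet a common demand. Madjidian and Mirkin \cite{MM} modeled such tasks by a group of identical linear systems with a constraint on their weighted average. In continuous time, they showed that the optimal controller is the local linear quadratic (LQ) feedback plus a rank-one coordination term. Qi, Zhang and Ju \cite{QZJ} treated discrete time. They found the optimal controller and the costates on a finite horizon, and characterized stabilizability on the infinite horizon.

Two methods of proof are available. In \cite{QZJ}, the forward and backward difference equations (FBDE) of the maximum principle are solved by induction, and the answer is verified by expanding the total cost. The infinite horizon is then reached through limits of two matrix sequences and a Lyapunov argument. The shorter method, and the simplest one we know in the literature, is that of \cite{MM}, used again in \cite{MMR}. It stacks the subsystems, applies an orthogonal transformation that moves the constraint onto one of them, invokes LQ theory for the others, and transforms back. Mean-field teams are solved by a related splitting into an average and deviations from it \cite{AM,AA}. For nonidentical agents with a prescribed total input, Seugnet and Gao \cite{SG} use a Riccati-like recursion for the whole network and interpret the optimal input as a projection.

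This paper proves both theorems of \cite{QZJ} in full, under the same assumptions. The results are theirs, and the contribution is the proof, which has three steps: 1) completing the square for one subsystem expresses its cost through the correction it adds to its own LQ feedback; 2) the constraint prescribes the weighted sum of the corrections at every time, regardless of earlier choices; 3) the cheapest corrections with a prescribed weighted sum are proportional to the weights.

Step 1) and the facts we need about a single Riccati equation are classical \cite{Kuc,AnMo}. We include their proofs, so no control-theoretic result is quoted. The closest precedent is \cite[Prop.~3.2 and Rem.~3.4]{MM}, where step 1) and the Lyapunov equation for the cost of the corrections are used to evaluate and interpret a controller already known to be optimal. Our observation is that, with steps 2) and 3), they prove its optimality, so the transformation can be dropped.

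Section II treats the finite horizon and Section III the infinite horizon. Section IV works through an example, and Section V concludes.

\textbf{Notation:} A prime denotes transposition. The relations $X\ge0$ and $X>0$ mean that $X$ is symmetric and positive semidefinite or positive definite, respectively. We write $|x|_X^2=x'Xx$. A square matrix is stable if its powers tend to zero, that is, if its spectral radius is less than one. Sums over $i$ run from $1$ to $v$.

\section{Optimal Control on a Finite Horizon}

\subsection{Problem Formulation}

The subsystems are
\begin{equation}\label{sys}
x_{k+1}^i=Ax_k^i+Bu_k^i,\qquad i=1,\dots,v,
\end{equation}
with $x_k^i\in\mathbb R^n$, $u_k^i\in\mathbb R^m$ and given initial states $x_0^i$. Fix real weights $\mu_1,\dots,\mu_v$, not all zero, and put
\[
\bar x_k=\sum_i\mu_ix_k^i,\qquad \bar u_k=\sum_i\mu_iu_k^i,\qquad
\sigma=\sum_i\mu_i^2,\qquad a_i=\frac{\mu_i}{\sigma}.
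\]
Thus $\sum_i\mu_ia_i=1$ and $\sum_ia_i^2=1/\sigma$. Given gains $\bar F_k$, an input sequence is \emph{admissible} if
\begin{equation}\label{con}
\bar u_k=\bar F_k\bar x_k\quad\text{for every }k.
\end{equation}
All admissible inputs produce the same average trajectory, since \eqref{sys} and \eqref{con} give
\begin{equation}\label{avg}
\bar x_{k+1}=\bar A_k\bar x_k,\qquad \bar A_k=A+B\bar F_k.
\end{equation}
The stage cost is $\ell(x,u)=|x|_Q^2+|u|_R^2$.

\begin{assumption}\label{a1}
$Q\ge0$ and $R>0$.
\end{assumption}

\begin{problem}\label{p1}
Minimize $J_N=\sum_iJ_N^i$, where $J_N^i=\sum_{k=0}^N\ell(x_k^i,u_k^i)$, over all admissible inputs.
\end{problem}

The first theorem of \cite{QZJ} also describes the costates. These are the solutions $p_k^1,\dots,p_k^v\in\mathbb R^n$ and $p_k^{v+1}\in\mathbb R^m$ of
\begin{align}
0&=Ru_k^i+B'p_k^i+\mu_ip_k^{v+1},&&0\le k\le N,\label{eq}\\
p_{k-1}^i&=Qx_k^i+A'p_k^i-\mu_i\bar F_k'p_k^{v+1},&&1\le k\le N,\label{adj}
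\end{align}
with $p_N^i=0$, for $i=1,\dots,v$. We will recover them after solving the problem.

\subsection{Solution to Problem \ref{p1}}

For $X\ge0$, define
\begin{align*}
H(X)&=R+B'XB>0,\qquad K(X)=-H(X)^{-1}B'XA,\\
\Ric(X)&=Q+A'XA-A'XB\,H(X)^{-1}B'XA.
\end{align*}
Completing the square in $u$ gives
\begin{equation}\label{sq}
\ell(x,u)+|Ax+Bu|_X^2=|x|_{\Ric(X)}^2+|u-K(X)x|_{H(X)}^2.
\end{equation}
So $|x|_{\Ric(X)}^2$ is the minimum over $u$ of the left side. In particular, $0\le X\le Y$ implies $0\le\Ric(X)\le\Ric(Y)$.

The coupling between the subsystems is handled entirely by the following form of the Cauchy--Schwarz inequality.

\begin{lemma}\label{cs}
If $H>0$ and $\sum_i\mu_iw^i=d$, then
\[
\sum_i|w^i|_H^2=\frac1\sigma|d|_H^2+\sum_i|w^i-a_id|_H^2.
\]
\end{lemma}

\begin{proof}
Expand the last sum, using $\sum_ia_iw^i=d/\sigma$ and $\sum_ia_i^2=1/\sigma$.
\end{proof}

\begin{theorem}[{\cite[Thm.~1]{QZJ}}]\label{t1}
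Let Assumption \ref{a1} hold. Starting from $P_{N+1}=\bar P_{N+1}=0$, define
\begin{equation}\label{rec}
P_k=\Ric(P_{k+1}),\qquad
\bar P_k=\bar A_k'\bar P_{k+1}\bar A_k+\bar K_k'H_k\bar K_k,
\end{equation}
where $H_k=H(P_{k+1})$, $K_k=K(P_{k+1})$ and $\bar K_k=\bar F_k-K_k$. Problem \ref{p1} has a unique minimizer. It is generated by
\begin{equation}\label{law}
u_k^i=K_kx_k^i+a_i\bar K_k\bar x_k,
\end{equation}
and its cost is
\begin{equation}\label{val}
J_N^*=\sum_i|x_0^i|_{P_0}^2+\frac1\sigma|\bar x_0|_{\bar P_0}^2.
\end{equation}
Along the optimal trajectory, the costates are unique and equal
\begin{align}
p_k^i&=P_{k+1}x_{k+1}^i+a_i\bar P_{k+1}\bar x_{k+1},\qquad i=1,\dots,v,\label{c1}\\
p_k^{v+1}&=-\frac1\sigma\bigl(H_k\bar K_k+B'\bar P_{k+1}\bar A_k\bigr)\bar x_k.\label{c2}
\end{align}
\end{theorem}

\begin{proof}
\emph{Controller and cost.} Take any admissible input, and let $w_k^i=u_k^i-K_kx_k^i$ be the correction to the local feedback. Summing \eqref{sq} over $k$, with $X=P_{k+1}$, gives
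\begin{equation}\label{one}
J_N^i=|x_0^i|_{P_0}^2+\sum_{k=0}^N|w_k^i|_{H_k}^2.
\end{equation}
The constraint says that $\sum_i\mu_iw_k^i=d_k$, where $d_k=\bar K_k\bar x_k$. By \eqref{avg} and \eqref{rec},
\begin{equation}\label{tel}
|d_k|_{H_k}^2=|\bar x_k|_{\bar P_k}^2-|\bar x_{k+1}|_{\bar P_{k+1}}^2.
\end{equation}
Sum \eqref{one} over $i$, apply Lemma \ref{cs} at each $k$, and telescope \eqref{tel}:
\begin{equation}\label{all}
J_N=\sum_i|x_0^i|_{P_0}^2+\frac1\sigma|\bar x_0|_{\bar P_0}^2
+\sum_{k=0}^N\sum_i|w_k^i-a_id_k|_{H_k}^2.
\end{equation}
The last term is nonnegative and vanishes exactly when \eqref{law} holds. That law is admissible, because its weighted sum is $\bar u_k=(K_k+\bar K_k)\bar x_k=\bar F_k\bar x_k$. This proves optimality, uniqueness and \eqref{val}.

\emph{Costates.} Since some $\mu_i\ne0$, equations \eqref{eq}--\eqref{adj} determine the costates backward from $p_N^i=0$. It therefore suffices to check \eqref{c1}--\eqref{c2}, which do satisfy $p_N^i=0$. Differentiate \eqref{sq} in $u$ and in $x$, and evaluate on the optimal trajectory, where $w_k^i=a_id_k$:
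\[
Ru_k^i+B'P_{k+1}x_{k+1}^i=a_iH_kd_k,\qquad
Qx_k^i+A'P_{k+1}x_{k+1}^i=P_kx_k^i-a_iK_k'H_kd_k.
\]
Formula \eqref{c2} gives $\mu_ip_k^{v+1}=-a_i(H_kd_k+B'\bar P_{k+1}\bar x_{k+1})$, so the first identity is \eqref{eq}. By the second, the right side of \eqref{adj} equals
\[
P_kx_k^i+a_i\bigl[(\bar F_k-K_k)'H_kd_k+(A+B\bar F_k)'\bar P_{k+1}\bar x_{k+1}\bigr]
=P_kx_k^i+a_i\bar P_k\bar x_k=p_{k-1}^i.\qedhere
\]
\end{proof}

\begin{remark}\label{match}
The formulas in \cite{QZJ} are expanded versions of \eqref{rec} and \eqref{c2}. Indeed, $H_kK_k=-B'P_{k+1}A$ gives
\begin{align*}
\bar K_k'H_k\bar K_k&=\bar F_k'H_k\bar F_k+A'P_{k+1}B\bar F_k+\bar F_k'B'P_{k+1}A
+A'P_{k+1}BH_k^{-1}B'P_{k+1}A,\\
H_k\bar K_k+B'\bar P_{k+1}\bar A_k&=(H_k+B'\bar P_{k+1}B)\bar F_k+B'(P_{k+1}+\bar P_{k+1})A.
\end{align*}
Identity \eqref{all} also appears in \cite{QZJ}, as the verification that follows the costate induction.
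\end{remark}

\begin{remark}
The FBDE have no other admissible solution. Equations \eqref{eq}--\eqref{adj} and $p_N^i=0$ say that the Lagrangian of $J_N/2$ for the linear constraints \eqref{sys}--\eqref{con} is stationary in the inputs and in the states after time $0$. This Lagrangian is convex in those variables and equals $J_N/2$ on admissible trajectories. An admissible trajectory that has costates is therefore optimal.
\end{remark}

\section{Stabilization and Control on the Infinite Horizon}

\subsection{Problem Formulation}

Now let $\bar F_k=\bar F$ for all $k\ge0$, and write $\bar A=A+B\bar F$.

\begin{definition}\label{def}
System \eqref{sys} is \emph{stabilizable} if there is a law $u_k^i=L_ix_k^i+\bar L_i\bar x_k$ that, from all initial states, satisfies \eqref{con} and gives $x_k^i\to0$ for every $i$.
\end{definition}

In \cite{QZJ}, the constraint is imposed in the problem statement rather than in the definition. It is needed in the theorem below, as the case $A=2$, $B=1$, $\bar F=0$ shows.

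\begin{problem}\label{p2}
Find an admissible stabilizing law that minimizes $J=\sum_i\sum_{k=0}^\infty\ell(x_k^i,u_k^i)$.
\end{problem}

\begin{assumption}\label{a2}
The pair $(A,C)$ is observable, where $Q=C'C$.
\end{assumption}

We need only the infinite-horizon form of \eqref{one}. It is a classical statement about one unconstrained system.

\begin{lemma}\label{inf}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose $P=\Ric(P)\ge0$. Put $H=H(P)$ and $K=K(P)$. Every trajectory of $x_{k+1}=Ax_k+Bu_k$ satisfies
\begin{equation}\label{oneinf}
\sum_{k=0}^\infty\ell(x_k,u_k)=|x_0|_P^2+\sum_{k=0}^\infty|u_k-Kx_k|_H^2
\end{equation}
in $[0,\infty]$, and $x_k\to0$ whenever this cost is finite. Moreover, $P>0$, and $P$ is the only positive semidefinite fixed point of $\Ric$.
\end{lemma}

\begin{proof}
For $0\le j<n$, the vector $CA^jx_k$ is $Cx_{k+j}$ minus a fixed linear function of $u_k,\dots,u_{k+j-1}$. By observability, $x_k$ is therefore a linear function, the same for every $k$, of $(Cx_{k+j},u_{k+j})_{0\le j<n}$. Since $\ell(x,u)=|Cx|^2+|u|_R^2$ with $R>0$, finite cost forces $x_k\to0$, and zero cost forces $x_0=0$.

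Summing \eqref{sq} with $X=P$ gives
\[
\sum_{k=0}^N\ell(x_k,u_k)+|x_{N+1}|_P^2=|x_0|_P^2+\sum_{k=0}^N|u_k-Kx_k|_H^2.
\]
Let $N\to\infty$. If the cost is finite, the terminal term tends to zero. Otherwise both sides tend to infinity. This proves \eqref{oneinf}.

Hence $|x_0|_P^2$ is the least cost from $x_0$, attained by $u_k=Kx_k$. This description determines $P$, and shows that $|x_0|_P^2=0$ only for $x_0=0$.
\end{proof}

\subsection{Solution to Problem \ref{p2}}

The algebraic Riccati equations of \cite{QZJ}, written compactly as in Remark \ref{match}, are
\begin{equation}\label{are}
P=\Ric(P),\qquad \bar P=\bar A'\bar P\bar A+\bar K'H\bar K,
\end{equation}
where $H=H(P)$, $K=K(P)$ and $\bar K=\bar F-K$.

\begin{theorem}[{\cite[Thm.~2]{QZJ}}]\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, the following are equivalent:

1) system \eqref{sys} is stabilizable in the sense of Definition \ref{def};

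2) $A+B\bar F$ is stable;

3) equations \eqref{are} have exactly one solution with $P+\bar P\ge P>0$.

When they hold, the law
\begin{equation}\label{lawinf}
u_k^i=Kx_k^i+a_i\bar K\bar x_k
\end{equation}
is admissible and stabilizing. It generates the unique minimizer of $J$ among all admissible inputs, and
\begin{equation}\label{valinf}
J^*=\sum_i|x_0^i|_P^2+\frac1\sigma|\bar x_0|_{\bar P}^2.
\end{equation}
\end{theorem}

\begin{proof}
\emph{1) $\Rightarrow$ 2).} Under an admissible stabilizing law, $\bar A^k\bar x_0=\bar x_k\to0$. The vector $\bar x_0$ is arbitrary, because some $\mu_i\ne0$.

\emph{2) $\Rightarrow$ 3).} Since $\bar A$ is stable, iterating $Y=\bar A'Y\bar A+W$ shows that this equation has the unique solution $Y=\sum_{k\ge0}(\bar A^k)'W\bar A^k$. Let $S\ge0$ be the solution for $W=Q+\bar F'R\bar F$. Taking $X=S$ and $u=\bar Fx$ in \eqref{sq} gives $\Ric(S)\le S$. By monotonicity,
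\[
0\le\Ric(0)\le\Ric(\Ric(0))\le\dots\le S.
\]
These iterates converge, and by continuity their limit satisfies $P=\Ric(P)\ge0$. Lemma \ref{inf} shows that $P$ is positive definite and unique. The choice $W=\bar K'H\bar K$ then gives a unique $\bar P$, and $\bar P\ge0$.

\emph{3) $\Rightarrow$ 1).} Let $d_k=\bar K\bar A^k\bar x_0$, which equals $\bar K\bar x_k$ for every admissible input. Telescoping as in \eqref{tel} and using $\bar P\ge0$, we get
\begin{equation}\label{telinf}
\sum_{k=0}^N|d_k|_H^2=|\bar x_0|_{\bar P}^2-|\bar x_{N+1}|_{\bar P}^2\le|\bar x_0|_{\bar P}^2.
\end{equation}
The law \eqref{lawinf} is admissible, as before, and its corrections are $u_k^i-Kx_k^i=a_id_k$. By \eqref{oneinf} and \eqref{telinf}, every subsystem has finite cost under this law. Hence $x_k^i\to0$ by Lemma \ref{inf}.

\emph{Optimality.} We now know that $\bar x_k\to0$, so \eqref{telinf} gives $\sum_{k\ge0}|d_k|_H^2=|\bar x_0|_{\bar P}^2$. For any admissible input, the corrections $w_k^i=u_k^i-Kx_k^i$ satisfy $\sum_i\mu_iw_k^i=d_k$. Summing \eqref{oneinf} over $i$ and applying Lemma \ref{cs} yields
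\[
J=\sum_i|x_0^i|_P^2+\frac1\sigma|\bar x_0|_{\bar P}^2+\sum_{k=0}^\infty\sum_i|w_k^i-a_id_k|_H^2.
\]
The last term vanishes exactly when \eqref{lawinf} holds.
\end{proof}

\begin{remark}
Carried over to discrete time, the method of \cite{MM} also needs the solution of the single-system LQ problem. It must then choose an orthogonal transformation, check that the stacked dynamics and cost are invariant, solve the constrained and the free subproblems separately, and transform the gain and the cost back. Lemma \ref{cs} replaces these steps. It expresses the same orthogonality, but at a single time and only for the corrections, so there are no transformed dynamics to track. The inequality $\bar P\ge0$ is visible in its defining equation. The optimal cost of each subsystem, which is a separate proposition in \cite{MM}, is read off from \eqref{oneinf} as $|x_0^i|_P^2+a_i^2|\bar x_0|_{\bar P}^2$.
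\end{remark}

\section{Numerical Example}

We use the scalar data of \cite{QZJ}: $A=2$, $B=Q=R=1$, $\bar F=-3/2$, weights $(0.3,0.2,0.3,0.1,0.4)$ and initial states $(3,2,1,4,5)$. Then $\sigma=0.39$, $\bar x_0=4$ and $\bar A=1/2$, so Theorem \ref{t2} applies. The first equation in \eqref{are} becomes $P^2-4P-1=0$, and
\[
P=2+\sqrt5,\qquad K=-\frac{1+\sqrt5}{2},\qquad
\bar K=\frac{\sqrt5-2}{2},\qquad \bar P=\frac73-\sqrt5.
\]
Whatever admissible input is used, the weighted sum of the corrections at time $k$ must be $d_k=(\sqrt5-2)\,2^{1-k}$. The optimal law assigns $a_id_k$ to subsystem $i$. The resulting states are
\[
x_k^i=4a_i\,2^{-k}+\Bigl(\frac{3-\sqrt5}{2}\Bigr)^k(x_0^i-4a_i),
\]
which tend to zero. The cost is $J^*=55P+16\bar P/0.39\approx232.98+3.99$, and the second term is the price of the constraint.

\section{Conclusions}

Written in terms of corrections to the local LQ feedback, the constrained problem is a sequence of independent least-norm problems. This gives the controller, cost and costates of \cite{QZJ} when $Q\ge0$ and $R>0$, and, with observability, the stabilization theorem. The argument relies on the subsystems having the same dynamics and cost: a common gain $K_k$ is what makes the weighted sum of the corrections depend on the average state alone.

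\end{document}
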